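# Sharp thresholds for feature-wise safe screening in the Lasso-penalized Fine-Gray competing risks model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening removes covariates whose Lasso coefficients are provably zero. For the Fine-Gray proportional subdistribution hazards (PSH) model, the existing rule is PSH-SAFE of Wang et al. (2022). This article first finds the smallest safe threshold computable from the inputs of that rule: one covariate, the event indicators and the risk sets. It is the value of a convex program, and it is strictly below the PSH-SAFE threshold whenever the latter is positive. We then give an explicit rule that also uses a reference fit, which may be the null fit. This rule is safe in every sample, allows ties and censoring weights, and costs $O(n)$ per feature.

For independent noise features, the second rule attains the best first-order threshold, constant included, among all safe rules with the same inputs. This result is asymptotic. It assumes untied events forming a positive fraction of the sample, a bounded reference predictor that is null or nondegenerate, a reference error that diverges sublinearly, and a penalty much larger than $\sqrt n$. In this regime, for Gaussian noise, the GAP and RYU ball tests need a penalty larger by a factor of order at least $\sqrt n$, and every Euclidean safe ball built from the same reference data loses an unbounded factor.

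**KEYWORDS:** adaptive Lasso, competing risks, Fine-Gray model, martingale residuals, safe feature screening

## 1 | INTRODUCTION

The Lasso [1] is a standard tool for regression with many covariates, but fitting it becomes expensive as their number grows. Safe feature elimination [2] lowers this cost by deleting covariates that are certain to receive a zero coefficient. For competing risks data, Wang et al. [3] derived such a rule, PSH-SAFE, for the Fine-Gray model [4], building on Ko's treatment of the Cox model [5]. Their rule bounds each score by placing the whole mass of every risk set on its most extreme member. We know of no sharper rule designed for the PSH model.

Stronger rules exist for other losses. Sasvi [6] and Dynamic Sasvi [7] use variational inequalities for least squares. The GAP ball [8,9] uses the duality gap of a smooth loss, and it has been refined through local curvature [10] and region-free tests [11]. The RYU ball [12] is contained in the Euclidean GAP ball and subsumes many earlier balls. Two difficulties arise when these ideas are applied to the PSH loss. Its smoothness constant grows linearly with the number of events. Also, overlapping weighted risk sets couple all subjects, which complicates the dual objective. A conjugate for the unweighted Cox loss was derived by Wilson et al. [13].

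This article addresses both difficulties through two inequalities for martingale residuals that hold for all monotone censoring weights. The first gives the exact optimal threshold for the inputs of PSH-SAFE (Theorem 1). The second gives an explicit rule from any reference fit, with no dual objective to evaluate (Theorem 2). For noise features, under the asymptotic conditions (C1)-(C3) of Section 3.2, we show that no safe rule with the same inputs improves on the second rule to first order (Theorem 3). Under the same conditions and for Gaussian noise, the ball tests fall short of it by unbounded factors (Theorem 4).

Section 2.1 sets up the model and Section 2.2 states the rules. Section 3 studies their efficiency, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 | SAFE SCREENING FOR PENALIZED PSH MODELS

### 2.1 | Preliminaries

Cause 1 is of interest and cause 2 competes with it. Subject $j$ has observed time $y_j$. We set $\Delta_j=1$ if a cause 1 failure is observed and $\Delta_j=0$ otherwise. Let $t_1<\dots<t_q$ be the cause 1 failure times, $d_l$ their multiplicities, and $f=\sum_l d_l\ge1$.

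The risk set $R_l$ consists of the subjects with $y_j\ge t_l$ and those observed to fail from cause 2, so $R_1\supset\dots\supset R_q$. Subjects outside $R_1$ play no role, and we take $R_1=\{1,\dots,n\}$. Put $l(j)=\max\{l:j\in R_l\}$.

The usual weights are $w_{lj}=\hat G(t_l)/\hat G(y_j\wedge t_l)$ for $j\in R_l$, where $\hat G(t)$ is the Kaplan-Meier estimate of the probability that the censoring time is at least $t$. We use only the following property, which is assumed throughout.

**(W)** $1\ge w_{1j}\ge\dots\ge w_{qj}\ge0$; $w_{lj}>0$ exactly when $j\in R_l$; and $w_{lj}=1$ if $j\in R_l$ and $\Delta_j=1$.

The case $w_{lj}=1$ for all $j\in R_l$ is called *unit weights*.

For a linear predictor $\eta\in\mathbb R^n$, the negative pseudo log-partial likelihood, with Breslow's treatment of ties, is
$$L(\eta)=\sum_l d_l\log S_l-\Delta^T\eta\ \ge0,\qquad S_l=\sum_j w_{lj}e^{\eta_j}.$$
Its gradient is the negative martingale residual vector
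$$u(\eta)=\mu-\Delta,\qquad \mu_j=e^{\eta_j}\Lambda_j,\qquad \Lambda_j=\sum_l w_{lj}d_l/S_l.$$
Note that $\sum_j\mu_j=f$. For a design $X=[X_1,\dots,X_p]$ and $\lambda>0$, the Lasso-PSH problem is
$$\min_\beta\ L(X\beta)+\lambda\|\beta\|_1.\tag{1}$$
Solutions exist. With $\eta^*=X\beta^*$ and $u^*=u(\eta^*)$, they are characterized by
$$\|X^Tu^*\|_\infty\le\lambda,\qquad \eta^{*T}u^*=-\lambda\|\beta^*\|_1.\tag{2}$$
The vector $u^*$ is the same for all solutions, because the differentiable convex function $L$ is affine between any two optimal predictors. Two consequences will be used repeatedly.

- If $|X_k^Tu^*|<\lambda$, then $\beta_k^*=0$ in every solution.
- If $|x^Tu^*|>\lambda$ for a new column $x$, then $x$ has a nonzero coefficient in every solution for the design $[X,x]$. Otherwise that solution would also solve (1), have gradient $u^*$, and violate (2) for the enlarged design.

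### 2.2 | SAFE rules with Lasso and adaptive Lasso penalties

Theorem 1 of Wang et al. [3] discards a column $x$ when $\lambda>T(x)$, where
$$T(x)=\max\{T_+(x),T_+(-x)\},\qquad T_+(x)=\sum_l d_l\max_{j\in R_l}x_j-\Delta^Tx.$$
This threshold depends only on $x$, $\Delta$ and the risk sets. We first find the best threshold with these inputs.

For $u\in\mathbb R^n$, let $A_l=\sum_{j\in R_l}u_j$ and define
$$\mathcal P=\{u:\ \Delta+u\ge0,\ A_1=0,\ A_2,\dots,A_q\ge0\},$$
$$\Phi(u)=\sum_j u_j\log(\Delta_j+u_j)-\sum_{l\ge2}A_l\log(1+d_l/A_l).$$
Boundary values are limits. In particular, $\Phi(u)=+\infty$ if $u_j=-1$ for some $j$. The functions $y\log y$ and $y\log(1+y)$ are convex, and $A\log(1+d/A)$ is concave and increasing. Hence
$$K=\{u\in\mathcal P:\Phi(u)\le0\}$$
is a compact convex set containing $0$. Put
$$\tau(x)=\max_{u\in K}|x^Tu|.\tag{3}$$

**Theorem 1 (Optimal SAFE rule for Lasso-PSH).**

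*(a) For all weights satisfying (W), every solution of (1) vanishes on the index set $\zeta=\{k:\lambda>\tau(X_k)\}$.*

*(b) For every $x$, $\tau(x)\le T(x)$. The inequality is strict whenever $T(x)>0$.*

*(c) If $0<\lambda<\tau(x)$, there is a column $\xi$ such that, for the design $[\xi,x]$ with unit weights, $x$ has a nonzero coefficient in every solution.*

The proof is in Appendix B. Moving all cause 2 failures beyond $t_q$ preserves $\Delta$ and the risk sets and turns the Kaplan-Meier weights into unit weights. Part (c) therefore shows that no safe rule with the inputs of PSH-SAFE has a threshold below $\tau$.

The program (3) need not be solved exactly. For $u\in\mathcal P$ and $c_1\ge\dots\ge c_q$, summation by parts gives
$$x^Tu=\sum_j(x_j-c_{l(j)})u_j-\sum_{l\ge2}(c_{l-1}-c_l)A_l.\tag{4}$$
On $K$ we may add $-s\Phi(u)\ge0$ for any $s>0$ and then maximize separately over each $u_j$ and each $A_l$. Every choice of these multipliers gives a valid upper bound on $x^Tu$ from $O(n)$ scalar terms.

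Further gains require further information. Take any reference vector $\beta$, such as zero, a solver iterate, or the solution at the previous penalty. Write $\eta=X\beta$ and $u=u(\eta)=\mu-\Delta$. As is customary [2,8], choose $\rho\in[0,1]$ with $\rho\|X^Tu\|_\infty\le\lambda$, and set
$$\sigma=1-\rho,\qquad \epsilon=\lambda\|\beta\|_1+\rho\,\eta^Tu\ge0,\qquad \nu=\rho\mu+\sigma\Delta.$$
Let $\theta_j\ge0$ solve $\theta_je^{\theta_j-1}=\nu_j/\mu_j$, which takes one evaluation of the Lambert function. Define
$$m_j=\mu_je^{\theta_j-1},\qquad v_j=\frac{m_j}{1+\theta_j},\qquad \Gamma=\epsilon+(1-\sqrt\rho)^2f+\sum_jm_j(1-\theta_j)^2.$$
We call $\Gamma$ the *reference error*. With $\chi(z)=e^{|z|}-1-|z|$, put
$$B(x)=|x^T(m-\Delta)|+\inf_{s>0}s\Big\{\Gamma+\sum_jv_j\,\chi(x_j/s)\Big\}.\tag{5}$$

**Theorem 2 (SAFE rule from a reference fit).** *For all weights satisfying (W) and every $x$,*
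$$|x^Tu^*|\le B(x)\le|x^T(m-\Delta)|+\Big(2\Gamma\sum_jv_jx_j^2\Big)^{1/2}+\frac{\Gamma\|x\|_\infty}{3}.$$
*Hence every solution of (1) vanishes on $\zeta=\{k:\lambda>B(X_k)\}$. If $\beta$ converges to a solution and $\rho$ is taken as large as allowed, then $B(x)\to|x^Tu^*|$.*

The proof is in Appendix C. For Kaplan-Meier weights and sorted times, $\mu$ is obtained from $\eta$ in $O(n)$ operations by forward and backward sums [14]. Any single value of $s$ in (5) is safe, so all features can be tested in $O(np)$ operations.

Both $\tau$ and $B$ are positively homogeneous in $x$. Applying the theorems to the columns $X_k/\omega_k$ gives the adaptive version, which sharpens Theorem 2 of [3].

**Corollary 1 (SAFE rule for adaptive Lasso-PSH).** *For the penalty $\lambda\sum_k\omega_k|\beta_k|$ with $0<\omega_k<\infty$, choose $\rho\in[0,1]$ such that $\rho|X_k^Tu|\le\lambda\omega_k$ for all $k$, and replace $\|\beta\|_1$ by $\sum_k\omega_k|\beta_k|$ in $\epsilon$. Then every solution vanishes on*
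$$\zeta=\{k:\lambda\omega_k>\min(\tau(X_k),B(X_k))\}.$$

## 3 | ASYMPTOTIC STUDIES

The safety statements above need no statistical assumptions. We now ask how large the penalty must be for a rule to discard an irrelevant feature.

### 3.1 | Evaluation criteria

The *reference data* $\mathcal D$ consist of $\Delta$, the risk sets, the weights, $\lambda$, $\eta$, $\rho$ and $b=\|\beta\|_1$. A pair $(X,\beta)$ of any dimension is *compatible* with $\mathcal D$ if
$$X\beta=\eta,\qquad\|\beta\|_1=b,\qquad\rho\|X^Tu(\eta)\|_\infty\le\lambda.$$
We always assume that a compatible pair exists.

A *reference-based rule* decides whether to discard a column $x$ from $\mathcal D$ and $x$, with no limit on computation. It is safe if it never discards a column that is nonzero in every solution for some compatible design. This class contains PSH-SAFE and both rules above. It also contains the GAP and RYU tests at the rescaled dual point $\rho u$.

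A *noise column* has iid entries from a fixed law with mean $0$, variance $1$ and $Ee^{s_0|x_1|}<\infty$ for some $s_0>0$. It is independent of $\mathcal D$, which we treat as nonrandom. Our criterion is the probability that a noise column is discarded. This equals the expected fraction of noise columns removed, whatever their number and mutual dependence.

### 3.2 | Settings

Let $n\to\infty$, write $V=\nabla^2L(\eta)$, and fix constants $c_0,C_0>0$.

**(C1)** The cause 1 times are untied, $f\ge c_0n$, and $\|\eta\|_\infty\le C_0$.

**(C2)** Either $b=0$, or $\eta^Tu\le0$ and $\eta^TV\eta\ge c_0n$.

**(C3)** $\Gamma\to\infty$, $\Gamma=o(n)$ and $\lambda/\sqrt n\to\infty$.

By (2), the sign condition in (C2) holds for a Lasso solution at any penalty. The condition on $\lambda$ includes the usual scale $\sqrt{n\log p}$ with $p\to\infty$. Nothing beyond (W) is assumed about the weights.

### 3.3 | Results on screening efficiency

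**Theorem 3 (Sharp threshold).** *Assume (C1)-(C3). Let $x$ be a noise column and fix $\delta\in(0,1)$. Then*
$$\Gamma\asymp\epsilon+n\sigma^2\log\frac1{\max(\sigma,1/n)},$$
*and the following hold.*

*(a) $B(x)\le\{1+o_P(1)\}\sqrt{f\Gamma}$, and the choice $s=\frac12\sqrt{f/\Gamma}$ in (5) suffices. If $\lambda\ge(1+\delta)\sqrt{f\Gamma}$, Theorem 2 therefore discards $x$ with probability tending to one.*

*(b) If $\lambda\le(1-\delta)\sqrt{f\Gamma}$, every safe reference-based rule discards $x$ with probability tending to zero.*

The proof is in Appendix D.

### 3.4 | Comparison results

A test based on a ball of radius $r$ can discard $x$ only if $\lambda$ exceeds the *half-width* $r\|x\|_*$, where $\|\cdot\|_*$ is the dual norm. We grant the competing tests the exact duality gap
$$\mathrm{Gap}=L(\eta)+\lambda b+L^*(\rho u),$$
where $L^*$ is the convex conjugate of $L$. If $\nabla L$ is $M$-Lipschitz, the Euclidean GAP ball [8] has $r^2=2M\,\mathrm{Gap}$, and the RYU ball [12] has $r^2=M\,\mathrm{Gap}-\sigma^2\|u\|_2^2/4$. If $L^*$ is $\kappa$-strongly convex on its domain in some norm, the GAP ball in that norm has $r^2=2\,\mathrm{Gap}/\kappa$ [9].

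**Theorem 4 (Comparison).** *Assume (C1)-(C3), and let $x$ be a standard Gaussian noise column. There are constants $c,C>0$ such that the following hold with probability tending to one.*

*(a) $T(x)\ge cn\sqrt{\log n}$, whereas $\tau(x)\le Cn$.*

*(b) The Euclidean GAP and RYU balls have half-width at least $c\sqrt n\,\sqrt{f\Gamma}$.*

*(c) The GAP ball in any norm, with a global modulus $\kappa$, has half-width at least $c\sqrt{\log n}\,\sqrt{f\Gamma}$.*

*(d) Every Euclidean ball that is determined by $\mathcal D$ and contains $u^*$ for all compatible designs has half-width at least $c(\sqrt\Gamma/\log\Gamma)\sqrt{f\Gamma}$.*

The proof is in Appendix E. Part (d) covers every refinement of a Euclidean ball by local curvature, in the manner of [10], that uses only $\mathcal D$.

As an example, assume (C1) and take $\beta=0$. Suppose that $\lambda_{\max}=\|X^Tu(0)\|_\infty$ is of order $n$ and is determined by the signal columns. Let $\lambda=(1-\sigma)\lambda_{\max}$ with $\sigma=n^{-a}$ and $0<a<1/4$. Then $\Gamma\asymp n^{1-2a}\log n$. Without fitting any model, Theorem 2 removes a fraction of the Gaussian noise columns that tends to one. PSH-SAFE and every Euclidean ball in (d) remove a fraction that tends to zero.

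## 4 | DISCUSSION

Theorem 1 gives the best threshold available from the inputs of PSH-SAFE. Theorem 2 adds a reference fit at $O(np)$ cost, and under (C1)-(C3) it is first-order optimal for noise features.

Each optimality statement concerns a specified set of inputs. A rule that reads the weights may beat $\tau$. A rule that uses other dual points or inner products between columns is outside Theorem 3(b). We do not claim that $B$ beats every other test on every column of a finite sample, and safe tests can always be combined. We have not measured running times.

## APPENDIX A. DERIVATION OF THE RESIDUAL INEQUALITIES

We write each weight sequence as a mixture of step functions. This corresponds to spreading a competing failure over its possible censoring times, as in the imputation approach of [15].

With $w_{q+1,j}=S_{q+1}=H_0=0$, put
$$\pi_{lj}=w_{lj}-w_{l+1,j}\ge0,\qquad H_l=\sum_{i\le l}d_i/S_i,\qquad a_l=H_{l-1}S_l.$$
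Then $\sum_l\pi_{lj}\le1$, $a_1=a_{q+1}=0$, and $a_l>0$ for $2\le l\le q$. Since $H_lS_l=a_l+d_l$,
$$\Lambda_j=\sum_l\pi_{lj}H_l,\qquad H_l\sum_j\pi_{lj}e^{\eta_j}=d_l+a_l-a_{l+1},\qquad \frac{H_l}{H_{l-1}}=1+\frac{d_l}{a_l}\quad(l\ge2).\tag{A1}$$
If $\Delta_j=1$, then $\Lambda_j=H_{l(j)}$.

**Lemma 1.** *For every $\eta$, $u(\eta)\in\mathcal P$ and $\Phi(u(\eta))\le\eta^Tu(\eta)$. For unit weights, equality holds and $A_l=a_l$.*

*Proof.* We have $\eta^Tu=\sum_ju_j\log\mu_j-\sum_ju_j\log\Lambda_j$. The function $y\log y$ is convex and vanishes at $0$, so $\Lambda_j\log\Lambda_j\le\sum_l\pi_{lj}H_l\log H_l$. Multiplying by $e^{\eta_j}$, summing and using (A1) gives
$$\sum_ju_j\log\Lambda_j\le\sum_l(a_l-a_{l+1})\log H_l=\sum_{l\ge2}a_l\log(1+d_l/a_l).$$
Next, $\pi_{ij}=0$ when $i\ge l$ and $j\notin R_l$. Therefore
$$\sum_{j\in R_l}\mu_j\ge\sum_{i\ge l}H_i\sum_j\pi_{ij}e^{\eta_j}=a_l+\sum_{i\ge l}d_i,$$
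that is, $A_l\ge a_l\ge0$. Also $A_1=0$ and $\mu>0$. The claims follow because $A\log(1+d/A)$ is increasing. For unit weights, $\pi_{lj}=1\{l=l(j)\}$ and both displayed inequalities are equalities. ∎

**Lemma 2.** *Let primes denote quantities computed at a second predictor $\eta'$. For $\rho\in[0,1]$ and $\nu=\rho\mu+(1-\rho)\Delta$,*
$$(\eta'-\eta)^T(u'-\rho u)\ \ge\ \sum_j(\mu_j'-\nu_j)\log\frac{\mu_j'}{\mu_j}-(1-\sqrt\rho)^2f.$$

*Proof.* We have $u'-\rho u=\mu'-\nu$ and $\eta_j'-\eta_j=\log(\mu'_j/\mu_j)-\log(\Lambda'_j/\Lambda_j)$. It thus suffices to prove
$$D:=\sum_j\{\mu_j'-\rho\mu_j-(1-\rho)\Delta_j\}\log(\Lambda_j'/\Lambda_j)\le(1-\sqrt\rho)^2f.$$
Put $k_l=\log(H_l'/H_l)$. The log-sum inequality, applied in both orders, gives
$$\Lambda_j'\log\frac{\Lambda_j'}{\Lambda_j}\le\sum_l\pi_{lj}H_l'k_l,\qquad-\Lambda_j\log\frac{\Lambda_j'}{\Lambda_j}\le-\sum_l\pi_{lj}H_lk_l.$$
Multiply these by $e^{\eta_j'}$ and $\rho e^{\eta_j}$, respectively, and sum over $j$ using (A1). The terms in $d_l$ cancel against $(1-\rho)\sum_j\Delta_j\log(\Lambda'_j/\Lambda_j)=(1-\rho)\sum_ld_lk_l$. Summation by parts leaves
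$$D\le\sum_{l\ge2}(a_l'-\rho a_l)(k_l-k_{l-1})=\sum_{l\ge2}(a_l'-\rho a_l)\log\frac{1+d_l/a_l'}{1+d_l/a_l}.$$
A summand is positive only if $\rho a_l<a_l'<a_l$. In that case it is at most
$$d_l(a_l'-\rho a_l)\Big(\frac1{a_l'}-\frac1{a_l}\Big)=d_l\Big(1+\rho-\frac{a_l'}{a_l}-\rho\frac{a_l}{a_l'}\Big)\le d_l(1-\sqrt\rho)^2.$$
Summing over $l$ completes the proof. ∎

## APPENDIX B. PROOF OF THEOREM 1

**(a)** By (2), $\eta^{*T}u^*\le0$. Lemma 1 gives $u^*\in K$, so $|X_k^Tu^*|\le\tau(X_k)$.

**(b)** Let $u$ maximize $x^Tu$ over $K$, and take $c_l=\max_{j\in R_l}x_j$ in (4). Since $T_+(x)=\sum_j\Delta_j(c_{l(j)}-x_j)$, we obtain
$$x^Tu\le T_+(x)-\sum_j(c_{l(j)}-x_j)(\Delta_j+u_j)\le T_+(x).$$
If $T_+(x)>0$, some $j$ has $\Delta_j=1$ and $x_j<c_{l(j)}$. Finiteness of $\Phi(u)$ forces $1+u_j>0$, so the last inequality is strict. The same argument applies to $-x$.

**(c)** Use unit weights. Let $\mathcal P^\circ$ be the subset of $\mathcal P$ on which all the defining inequalities are strict.

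We first show that every $u\in\mathcal P^\circ$ is a gradient. This inversion is closely related to the Cox conjugate of [13]. Define
$$\tilde H_0=0,\quad\tilde H_1=1,\quad\tilde H_l=\tilde H_{l-1}(1+d_l/A_l)\ \ (l\ge2),\qquad e^{\eta_j}=(\Delta_j+u_j)/\tilde H_{l(j)}.$$
Then $S_l-S_{l+1}=(d_l+A_l-A_{l+1})/\tilde H_l$, where $A_{q+1}=0$. Backward induction gives $S_l=(A_l+d_l)/\tilde H_l$. Hence $d_l/S_l=\tilde H_l-\tilde H_{l-1}$, so $H_l=\tilde H_l$ and $u(\eta)=u$.

Next, $u(0)\ne0$. Indeed, $u(0)=0$ would force all $\Delta_j=1$, because $\mu>0$, and also $q=1$, because otherwise $A_2=a_2>0$. Then $\Phi(u)=\sum_ju_j\log(1+u_j)$ and $K=\{0\}$, contradicting $\tau(x)>0$.

For small $s>0$, the predictor $\eta^\circ=-su(0)$ therefore has $\eta^{\circ T}u(\eta^\circ)<0$. By Lemma 1, $u(\eta^\circ)$ lies in $\mathcal P^\circ$ and has $\Phi<0$. Move a maximizer in (3) slightly toward this point. By convexity, we obtain $u\in\mathcal P^\circ$ with $\Phi(u)<0$ and $|x^Tu|>\lambda$.

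Write $u=u(\eta)$, so that $\eta^Tu=\Phi(u)<0$, and put $\xi=\lambda\eta/|\eta^Tu|$. For the one-column design $\xi$, the coefficient $|\eta^Tu|/\lambda$ satisfies (2) with $u^*=u$. Since $|x^Tu|>\lambda$, the column $x$ is nonzero in every solution for $[\xi,x]$. ∎

## APPENDIX C. PROOF OF THEOREM 2

We start from a variational inequality of the kind used in [6,7]. By (2) and the choice of $\rho$,
$$\eta^{*T}(u^*-\rho u)\le0,\qquad-\eta^T(u^*-\rho u)\le\epsilon.$$
Add these and apply Lemma 2. With $F_j(y)=(y-\nu_j)\log(y/\mu_j)$, we get
$$\sum_jF_j(\mu_j^*)\le\epsilon+(1-\sqrt\rho)^2f.$$
Since $\nu_j=\theta_jm_j$ and $\log(m_j/\mu_j)=\theta_j-1$,
$$F_j(m_jy)=m_j\psi_{\theta_j}(y)-m_j(1-\theta_j)^2,\qquad\psi_\theta(y)=(y-\theta)\log y-(1-\theta)(y-1).\tag{C1}$$
Therefore $\sum_jm_j\psi_{\theta_j}(\mu_j^*/m_j)\le\Gamma$.

The derivative $\psi_\theta'(y)=\log y+\theta-\theta/y$ increases from $-\infty$ to $\infty$, and $\psi_\theta(1)=\psi_\theta'(1)=0$. Let $g(z)=\sup_{y>0}\{z(y-1)-\psi_\theta(y)\}$. Then $g(0)=g'(0)=0$ and
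$$g''(z)=\frac{y}{1+\theta/y}=\frac{e^ze^{-\theta}}{(1+\theta/y)e^{-\theta/y}},\qquad\text{where }\psi_\theta'(y)=z.$$
If $z\le0$, then $y\le1$, and the first expression is at most $1/(1+\theta)$. If $z\ge0$, then $y\ge1$, and the second is at most $e^z/(1+\theta)$ because $(1+a)e^{-a}$ decreases for $a\ge0$. Integrating twice gives $g(z)\le\chi(z)/(1+\theta)$.

Apply this with $z=\pm x_j/s$ and $y=\mu_j^*/m_j$, multiply by $m_j$, and sum:
$$|x^T(\mu^*-m)|\le s\Big\{\Gamma+\sum_jv_j\chi(x_j/s)\Big\}.$$
This proves $|x^Tu^*|\le B(x)$.

The second bound is the usual Bernstein step. Use $\chi(z)\le z^2/\{2(1-|z|/3)\}$ for $|z|<3$ and take $s=\|x\|_\infty/3+\{\sum_jv_jx_j^2/(2\Gamma)\}^{1/2}$. If $\Gamma=0$ let $s\to\infty$, and if $x=0$ let $s\to0$.

Finally, if $\beta\to\beta^*$, then (2) gives $\rho\to1$ and $\epsilon\to0$. Hence $\theta_j\to1$, $m\to\mu^*$ and $\Gamma\to0$, and the two bounds meet. ∎

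## APPENDIX D. PROOF OF THEOREM 3

Here $c$ and $C$ denote positive constants that do not depend on $n$.

**Step 1: Basic estimates.** Number the subjects so that subject $l$ fails at $t_l$ for $l\le f$. Let $p_l$ be the probability vector with entries $p_{lj}=w_{lj}e^{\eta_j}/S_l$. Then
$$\mu=\sum_lp_l,\qquad V=\sum_l\{\mathrm{diag}(p_l)-p_lp_l^T\}\preceq\mathrm{diag}(\mu).$$
The bound on $\eta$ gives $c(f-l+1)\le S_l\le Cn$. Hence $\|p_l\|_\infty\le C/(f-l+1)$, and
$$\mu_j\ge cj/n\ \ (j\le f),\qquad\mu_j\le Cj/n\ \ (j\le\lceil f/2\rceil),\qquad\|\mu\|_\infty\le C\log n.\tag{D1}$$
Also $\|\mu\|_2^2\le2\sum_l\sum_{i\ge l}p_l^Tp_i\le2\sum_l(f-l+1)\|p_l\|_\infty\le Cn$. Thus $\|u\|_2^2=O(n)$.

**Step 2: The size of $\Gamma$.** Since $\sigma^2f/4\le\Gamma=o(n)$, we have $\sigma\to0$. Put
$$\ell=\log\frac1{\max(\sigma,1/n)}\to\infty,\qquad\mathcal E=\{j\le f:\mu_j\ge\ell\sigma\},\qquad Q=\sum_{j\in\mathcal E}\frac1{\mu_j}.$$
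By (D1), $Q\le\sum_{j\le f}1/\max(cj/n,\sigma)=O(n\ell)$. Every $j$ with $C\ell\sigma n\le j\le f/2$ belongs to $\mathcal E$, so $Q\ge cn\{\ell-\log\ell-O(1)\}$. Therefore $Q\asymp n\ell$.

Let $r_j=m_j(1-\theta_j)^2$. By Appendix C, $r_j=\max_y(\nu_j-y)\log(y/\mu_j)$, and the maximizer $m_j$ lies between $\mu_j$ and $\nu_j$. We have $\nu_j-\mu_j=-\sigma u_j$, and both $\mu_j$ and $\nu_j$ lie in $[\rho\mu_j,\mu_j+\sigma]$. The mean value theorem for the logarithm then gives
$$\frac{\sigma^2u_j^2}{4(\mu_j+\sigma)}\le r_j\le\frac{\sigma^2u_j^2}{4\rho\mu_j}.$$
We sum over three groups.

- On $\mathcal E$, we have $u_j^2/\mu_j=1/\mu_j-2+\mu_j$ and $\sigma\le\mu_j/\ell$. These subjects contribute $\{1+o(1)\}\sigma^2Q/4$.
- Subjects with $\Delta_j=0$ have $u_j=\mu_j$ and contribute $O(\sigma^2n)$.
- The remaining subjects have $j\le C\ell\sigma n$ and $\mu_j<1$, so $r_j\le\sigma\log(1+\sigma/\mu_j)\le\sigma\log(1+C\sigma n/j)$. They contribute at most $C\sigma^2n\int_0^\ell\log(1+1/y)\,dy=O(\sigma^2n\log\ell)$.

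Since $(1-\sqrt\rho)^2\le\sigma^2$, it follows that
$$\Gamma=\epsilon+\{1+o(1)\}\sigma^2Q/4.\tag{D2}$$
This proves the first claim. With $\alpha=\sqrt{\Gamma/f}\to0$, we record
$$\sigma=o(\alpha),\qquad\sigma^2Q=O(\Gamma),\qquad\epsilon\le\Gamma=o(n\alpha),\qquad\sqrt n=o(n\alpha).$$

**Step 3: Proof of (a).** Each $m_j-\Delta_j$ lies between $u_j$ and $\rho u_j$, so $x^T(m-\Delta)=O_P(\sqrt n)$.

Since $\theta_j=\nu_j/m_j\ge\rho$, we have $v_j\le\bar v_j:=(\mu_j+\sigma\Delta_j)/(1+\rho)$. Here $\sum_j\bar v_j\sim f/2$ and $\sum_j\bar v_j^2=O(n)$. Chebyshev's inequality gives $\sum_j\bar v_jx_j^2=\{1+o_P(1)\}f/2$.

The variable $s^2\chi(x_1/s)-x_1^2/2$ is nonnegative, and by dominated convergence its mean tends to $0$ as $s\to\infty$. For $s=1/(2\alpha)$, Markov's inequality now gives
$$s\Gamma+s\sum_j\bar v_j\chi(x_j/s)=\frac{\alpha f}2+2\alpha\{1+o_P(1)\}\frac f4=\{1+o_P(1)\}\sqrt{f\Gamma}.$$

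**Step 4: Constructing compatible designs.** Let $\eta'=\eta+z$ and $u'=u(\eta')$. We claim that $u'$ is the optimal gradient of a compatible design if
$$\eta^T(u'-u)+\sigma\eta^Tu+\epsilon=0,\tag{D3}$$
$$z^T(u'-\rho u)+2\rho(\eta'^Tu)_+<\epsilon.\tag{D4}$$
Condition (D3) says that $\eta^Tu'=-\lambda b$. Together, the two conditions give $\eta'^Tu'<-\rho|\eta'^Tu|$. Take
$$X=\big[\eta/b,\ \ \lambda\eta'/|\eta'^Tu'|\big],\qquad\beta=(b,0)^T,\qquad\beta^*=(0,|\eta'^Tu'|/\lambda)^T,$$
omitting the first column and coordinate if $b=0$. Because some compatible pair exists, $\rho|\eta^Tu|\le\lambda b$. Hence $(X,\beta)$ is compatible, and $\beta^*$ satisfies (2) with $u^*=u'$.

**Step 5: A perturbation satisfying (D3) and (D4).** Let $h_j=1\{j\in\mathcal E\}/\mu_j$ and $\tilde x_j=x_j1\{|x_j|\le\alpha^{-1/2}\}$. Fix $a\in[0,1)$, and for $|\gamma|\le\alpha$ put
$$z=a\alpha\tilde x+\sigma h/2+\gamma\eta.$$
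Then $\|z\|_\infty\le\sqrt\alpha+1/(2\ell)+C_0\alpha\to0$.

Along the segment from $\eta$ to $\eta+z$, each $p_{lj}$ changes by a factor between $e^{-2\|z\|_\infty}$ and $e^{2\|z\|_\infty}$. So does each variance under $p_l$, being a minimum of weighted sums of squares. This is the standard Hessian comparison for partial likelihoods; see [16]. Writing $\|y\|_V^2=y^TVy$, we obtain, uniformly in $y$ and $\gamma$,
$$y^T(u'-u)=y^TVz+o(\|y\|_V\|z\|_V).\tag{D5}$$

The following estimates control the terms of $z$.

- $\|x\|_V^2=\sum_j\mu_jx_j^2-\sum_l(p_l^Tx)^2=\{1+o_P(1)\}f$. The first sum has mean $f$ and variance $O(n)$, and the second has mean $O(\log n)$.
- $E\|x-\tilde x\|_V^2\le fE(x_1-\tilde x_1)^2=o(n)$.
- For nonrandom $y$, $E(x^TVy)^2=\|Vy\|_2^2\le C\log n\,\|y\|_V^2$. Hence $x^TVy$ and $\tilde x^TVy$ are $o_P(\sqrt n\|y\|_V)$.
- $x^Tu$ and $\tilde x^Tu$ are $O_P(\sqrt n)$, since $\sum_ju_j=0$ and $\|u\|_2^2=O(n)$.
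- $\|h\|_V^2\le Q$ and $h^Tu=|\mathcal E|-Q=-\{1+o(1)\}Q$.
- $\|\eta\|_V^2$ and $\eta^Tu$ are $O(n)$, and $|\eta^TVh|\le2C_0\sum_j\mu_jh_j=O(n)$.

In particular, $\|z\|_V=O_P(\sqrt\Gamma)$.

If $b=0$, then (D3) is automatic and we take $\gamma=0$. Otherwise, (D5) shows that the left side of (D3) equals $\gamma\|\eta\|_V^2+o_P(n\alpha)$, uniformly for $|\gamma|\le\alpha$. It is continuous in $\gamma$, and $\|\eta\|_V^2\ge c_0n$. With probability tending to one it therefore has a root, and this root is $o_P(\alpha)$.

For any $\gamma=o_P(\alpha)$, the estimates give
$$z^T(u'-u)\le a^2\Gamma+\sigma^2Q/4+o_P(\Gamma),\qquad\sigma z^Tu=-\sigma^2Q/2+o_P(\Gamma).$$
Since $\eta^Tu\le0$ and $h^Tu\le0$, we also have $(\eta'^Tu)_+\le\alpha|\tilde x^Tu|=O_P(\sqrt\Gamma)$. Using (D2), we conclude that
$$z^T(u'-\rho u)+2\rho(\eta'^Tu)_+\le\epsilon-(1-a^2)\Gamma+o_P(\Gamma).\tag{D6}$$
Thus (D4) also holds with probability tending to one.

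**Step 6: Proof of (b).** By (D5) and the same estimates,
$$x^Tu'=a\alpha f+o_P(n\alpha)=\{a+o_P(1)\}\sqrt{f\Gamma}.$$
Take $a=1-\delta/2$. With probability tending to one, $x^Tu'>\lambda$, and also $|x^Tu|\le\lambda$ because $\lambda/\sqrt n\to\infty$. Append $x$ to the design of Step 4, with reference coefficient zero. The enlarged pair is compatible, and $x$ is nonzero in every solution. No safe reference-based rule can discard it. ∎

## APPENDIX E. PROOF OF THEOREM 4

Among the cause 1 subjects numbered above $f/2$, let $i$ and $i'$ have the largest and smallest entries of $x$. The standard asymptotics of Gaussian extremes give $x_i-x_{i'}=\{2+o_P(1)\}\sqrt{2\log n}$. Both subjects have weight $1$ in $R_l$ for all $l\le f/2$.

**(a)** We have $2T(x)\ge T_+(x)+T_+(-x)\ge\lfloor f/2\rfloor(x_i-x_{i'})$.

For $u\in K$ and $\mu=\Delta+u$,
$$\sum_j(\mu_j\log\mu_j-\mu_j)\le\sum_ju_j\log\mu_j\le f.$$
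Young's inequality $|x_j|\mu_j\le\mu_j\log\mu_j-\mu_j+e^{|x_j|}$ gives $\tau(x)\le f+\sum_j(e^{|x_j|}+|x_j|)$. The law of large numbers completes the proof.

**(b)** By definition of the conjugate,
$$\mathrm{Gap}=\epsilon+\sup_z\{\rho u^Tz-L(\eta+z)+L(\eta)\}.$$
The inequalities $\log y\le y-1$ and $e^y-1\le ye^y$ give $L(\eta+z)-L(\eta)\le\sum_j(\mu_je^{z_j}-\Delta_j)z_j$. Choosing $z_j=\theta_j-1$ yields
$$\mathrm{Gap}\ge\epsilon+\sum_jr_j\ge\Gamma-\sigma^2f=\{1-o(1)\}\Gamma.\tag{E1}$$
Smoothness gives $L(\eta+z)-L(\eta)\le u^Tz+M\|z\|_2^2/2$, and hence $\mathrm{Gap}\ge\sigma^2\|u\|_2^2/(2M)$. Both balls therefore have $r^2\ge M\,\mathrm{Gap}/2$.

Now let the predictors of subjects $f-1$ and $f$ be equal and tend to infinity, with the others fixed. For $l\le f-1$, $p_l$ tends to the uniform law on these two subjects. The Hessian in the direction of their difference shows that $M\ge(f-1)/2$. The half-width is thus at least $\frac12\sqrt{(f-1)\,\mathrm{Gap}}\,\|x\|_2$. Apply (E1) and $\|x\|_2^2/n\to1$ in probability.

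**(c)** If $L^*$ is $\kappa$-strongly convex, then $L$ is $1/\kappa$-smooth in the dual norm. Hence $x^T\nabla^2L(\eta')x\le\|x\|_*^2/\kappa$ for all $\eta'$. Letting $\eta'_i=\eta'_{i'}\to\infty$ gives
$$\|x\|_*^2/\kappa\ge\lfloor f/2\rfloor(x_i-x_{i'})^2/4=\{1+o_P(1)\}f\log n.$$
The squared half-width is $2\,\mathrm{Gap}\,\|x\|_*^2/\kappa$, so (E1) proves the claim.

**(d)** Use Step 5 of Appendix D with $a=0$, so that all its estimates are deterministic. Let $J=\lceil f/2\rceil$ and $N=c_1\Gamma/\log\Gamma$, where $c_1>0$ is a small constant. Put
$$\eta'=\eta+z+s\,e_J,\qquad s\in\{0,\log N\},$$
where $e_J$ is the $J$th coordinate vector.

Since $N=o(n)$, we have $S_l(\eta')\asymp n$ for $l\le J$. Hence $\mu_J(\eta')\asymp e^s$, with constants independent of $c_1$. Raising the $J$th predictor does not raise any other $\mu_j$, and the $\mu_j$ always sum to $f$. Therefore
$$\|u(\eta')-u(\eta+z)\|_1\le2\mu_J(\eta')\le CN=o(\Gamma).$$

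Replace $z$ by $z+se_J$ in (D3) and (D4). The left side of (D3) changes by $o(\Gamma)=o(n\alpha)$, so it still has a root $\gamma=o(\alpha)$. Since $u_J=O(1)$, the left side of (D4) increases by at most
$$CN\log N+o(\Gamma)\le Cc_1\Gamma+o(\Gamma).$$
By (D6), condition (D4) holds if $c_1$ is small enough.

Both values of $s$ therefore give optimal gradients of compatible designs. Their $J$th coordinates differ by at least $cN$ for large $n$. A ball containing both has radius at least $cN/2$, and multiplying by $\|x\|_2=\{1+o_P(1)\}\sqrt n$ proves the claim. ∎
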